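# The Wolff Process at the Critical Temperature on Grids, Tori and the Complete Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the work which the Wolff single-cluster process needs, in equilibrium, to decorrelate smooth even functions of the magnetization in the zero-field ferromagnetic Ising model. On any $n$-vertex graph with susceptibility $\chi$, $O(1+(\chi^2/n)^{1/3})$ sweeps suffice. At and above the critical temperature this is $O(1)$ on the complete graph, on tori of dimension $d\ge5$ and on free-boundary grids of dimension $d\ge4$. It is $O(L^{1/3})$ on the free-boundary $L\times L\times L$ grid.

## 1 Introduction

The Wolff process [21] samples the Ising model by recolouring one random cluster at each step. We ask how much work it needs to produce an effectively independent value of a large-scale quantity, especially at the critical temperature.

Cooper, Dyer, Frieze and Rue [5] proved that the Wolff and Swendsen-Wang processes mix in polynomial time on narrow grids. Guo and Jerrum [15] proved polynomial mixing of the Swendsen-Wang process for the Ising model on every graph. Polynomial bounds do not explain why the Wolff process is used, however. The simulations of Tamayo, Brower and Klein [20] indicate that, measured in work, it has no critical slowing down at all in four dimensions or in mean field, and only a little in three dimensions. We know of no earlier proof of a statement of this kind.

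Let $M=\sum_x\sigma_x$ be the magnetization, let $S=\langle M^2\rangle$, and let $\chi=S/n$ be the *susceptibility*. In equilibrium the cluster grown in one step has mean size $\chi$. A *sweep* is therefore $n/\chi$ steps, and it takes expected time $O(n)$ on a graph of bounded degree. For the stationary process $(X_t)$ put

$$\mathcal V(F)=\frac{\chi}{n}\sum_{t\ge0}\mathbf{Cov}(F(X_0),F(X_t)),\qquad \tau(F)=\frac{\mathcal V(F)}{\mathbf{Var}(F)} .$$

Thus $\tau(F)$ is the *integrated autocorrelation time* of $F$ in sweeps. The average of $F$ over $\ell$ sweeps has variance at most $2\mathcal V(F)/\ell$.

Let $\sigma^X$ be $\sigma$ with the spins in $X$ reversed, and let $\nabla_XF(\sigma)=\frac12(F(\sigma)-F(\sigma^X))$. We call $F$ *smooth* if it is even, i.e. $F(-\sigma)=F(\sigma)$, and

$$|\nabla_x\nabla_yF|\le 1/S\qquad\text{for all vertices }x\ne y .$$

One example is $M^2/2S$. Another is $\varphi(M/\sqrt S)$ for any even $\varphi$ with $|\varphi''|\le1$. In both, $M$ may be replaced by $\sum b_x\sigma_x$ with $|b_x|\le1$, so block magnetizations and Fourier modes are included. Our first result holds on every graph and at every temperature.

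**Theorem 1** *For the Wolff process on any zero-field ferromagnetic Ising model with $n$ vertices, and any smooth $F$,*

$$\mathcal V(F)\le100\left(1+\left(\chi^2/n\right)^{1/3}\right).$$

In particular, a stationary run of $O(\epsilon^{-2}(1+(\chi^2/n)^{1/3}))$ sweeps estimates $\chi$ with relative standard error $\epsilon$.

Our second result applies this to lattices. Let $\beta_c$ be the critical inverse temperature of $\mathbb Z^d$. The *grid* of side $L$ is $\{1,\dots,L\}^d$ with free boundary, and the *torus* is $(\mathbb Z/L\mathbb Z)^d$, $L\ge3$.

**Theorem 2** *Let $d\ge3$, let every edge have coupling $\beta\le\beta_c$, and let $F$ be smooth. The following hold for the Wolff process, with constants depending only on $d$.*

*(i) On the torus with $d\ge5$, $\mathcal V(F)=O(1)$ and $\tau(M^2)=O(1)$. On the torus with $d=4$, $\mathcal V(F)=O((\log L)^c)$ for an absolute constant $c$.*

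*(ii) On the grid, $\mathcal V(F)=O(1)$ if $d\ge4$, and $\mathcal V(F)=O(L^{1/3})$ if $d=3$. The same bounds hold for $\tau(M^2)$ for at least $k/5-O(1)$ of the sides $L=2,4,\dots,2^k$.*

Suppose that $\tau(M^2)=L^{z+o(1)}$ on the grid at $\beta_c$, so that the *dynamic exponent* $z$ exists. Then $z\le0$ for $d\ge4$ and $z\le1/3$ for $d=3$. By contrast, wherever Theorem 2 bounds $\tau(M^2)$, a reversible single-spin process needs $\Omega(\chi)$ sweeps of $n$ steps, and $\chi$ diverges at $\beta_c$.

Long, Nachmias, Ning and Peres [17] showed that the Swendsen-Wang process on the complete graph $K_n$ has mixing time $\Theta(n^{1/4})$ at the critical point, which is $\beta=1/n$ in our normalization. Our third result separates the two cluster processes there. For the Swendsen-Wang process, a sweep is one step.

**Theorem 3** *On $K_n$ with $\beta\le1/n$, the Wolff process has $\mathcal V(F)=O(1)$ for every smooth $F$. At $\beta=1/n$, the value of $\tau(M^2)$ is $\Theta(1)$ for the Wolff process, $\Omega(n^{1/4})$ for the Swendsen-Wang process and $\Omega(n^{1/2})$ for any reversible single-spin process.*

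These results concern equilibrium autocorrelations, and do not bound the mixing time from a worst-case start. They also do not cover the nearest-neighbour energy on a lattice, and Theorem 2 does not cover the three-dimensional torus. We leave these questions open.

We note that Cui and Gong [6] have proved a log-Sobolev inequality for the Wolff process in one dimension. Using other algorithms, Feng, Guo and Zhang [11] sample the Ising model on any simple graph in time $\tilde O(n^2)$ at fixed temperature, and Miao [18] samples it in near-linear time up to the tree uniqueness threshold.

## 2 Models

Let $G=(V,E)$ have $n$ vertices and couplings $0\le\beta_e<\infty$. The Ising measure on $\{-1,1\}^V$ is

$$\mu(\sigma)\propto\exp\Big(\sum_{xy\in E}\beta_{xy}\sigma_x\sigma_y\Big),$$

and $\langle\cdot\rangle$ is expectation under $\mu$. Let $p_e=1-e^{-2\beta_e}$.

**Wolff process.**

**(W1)** Keep each edge $e$ whose ends have equal spins with probability $p_e$, independently. The components of the resulting edge set $\omega$ are the *clusters*.

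**(W2)** Choose $v\in V$ uniformly, and give the cluster $C_v$ containing $v$ a uniformly random spin. □

Only $C_v$ need be constructed. This is the version studied in [5]. Wolff's original version always reverses $C_v$, which halves $\mathcal V$. The Swendsen-Wang process recolours all the clusters independently.

We use the following facts about the joint law of $(\sigma,\omega)$ in equilibrium [7, 8]. The set $\omega$ has the random cluster distribution, which is stochastically increasing in each $p_e$. Given $\omega$, the clusters have independent uniform spins. Given the vertex set $C_v$, the rest of the configuration follows the same model on the graph induced by $V\setminus C_v$. In particular, with sums over clusters,

$$\mathbf E(M^2\mid\omega)=\sum_C|C|^2,\qquad \mathbf E(M^4\mid\omega)=3\Big(\sum_C|C|^2\Big)^2-2\sum_C|C|^4. \tag{1}$$

We also use three classical inequalities. The first two allow a non-negative external field.

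- **Griffiths** (see [7]). Products of spins have non-negative means and covariances. Hence their means increase with the couplings.
- **GHS** [14]. The third joint cumulant of any three spins is at most $0$.
- **Newman** [19]. In zero field, $\langle M^{2k}\rangle\le(2k-1)!!\,S^k$. Hence $\langle\cosh hM\rangle\le e^{h^2S/2}$.

## 3 Autocorrelation Time

Let $P$ be the transition matrix of the Wolff process. It is ergodic, reversible and positive semidefinite, and it preserves even functions. Its Dirichlet form is

$$\langle f\,(I-P)f\rangle=\frac{\mathcal E(f)}n,\qquad\text{where}\quad \mathcal E(f)=\sum_v\mathbf E(\nabla_{C_v}f)^2=\mathbf E\sum_C|C|(\nabla_Cf)^2 .$$

### 3.1 Upper bounds

Suppose that $F$ is even and that

$$\mathbf{Cov}(f,F)^2\le B\,\mathcal E(f)\qquad\text{for all even }f. \tag{2}$$

Take $f=\sum_{t\ge0}P^t(F-\langle F\rangle)$. Then $\mathbf{Cov}(f,F)=\mathcal E(f)/n=n\mathcal V(F)/\chi$, and so

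$$\mathcal V(F)\le\chi B. \tag{3}$$

### 3.2 Lower bounds

Consider any ergodic reversible chain with transition matrix $P$ and $N$ steps per sweep. Jensen's inequality for the spectral measure of $F$ gives

$$\tau(F)\ge\frac{\mathbf{Var}(F)}{N\,\langle F\,(I-P)F\rangle}. \tag{4}$$

If a step changes at most one spin, the Dirichlet form of $M^2$ is at most $2\,\mathbf E(M(X_0)+M(X_1))^2\le8S$. With $N=n$, such a chain therefore has

$$\tau(M^2)\ge\frac{\chi}{8}\cdot\frac{\mathbf{Var}(M^2)}{S^2}. \tag{5}$$

## 4 General Graphs

### 4.1 Introduction to the proof

Write $\tilde g=\mathbf E(g\mid\omega)$. Theorem 1 follows from two lemmas, in which $F$ is smooth and $f$ is even.

**Lemma 4** $\ |\mathbf E\,\mathbf{Cov}(f,F\mid\omega)|\le\frac12\chi^{-1/2}\,\mathcal E(f)^{1/2}$.

**Lemma 5** $\ |\mathbf{Cov}(\tilde f,\tilde F)|\le9S^{-1/6}\,\mathcal E(f)^{1/2}$.

Indeed, the two covariances sum to $\mathbf{Cov}(f,F)$. By Cauchy-Schwarz, (2) holds with $B=82(\chi^{-1}+S^{-1/3})$. Now apply (3), noting that $\chi S^{-1/3}=(\chi^2/n)^{1/3}$.

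Lemma 4 is proved in Section 4.2. For Lemma 5, we grow one cluster in continuous time in Section 4.3. We replace the information it carries about $F$ by a linear function of the spins outside it, which reversing the cluster can detect. An exact third moment identity controls the size of this linear function, and is the source of the exponent $1/3$. Section 4.4 deduces a bound for one cluster, and Section 4.5 sums over all clusters.

Following conditional measures as information is revealed is the localization method of Chen and Eldan [4]. An edge version is applied to the Swendsen-Wang process in [3].

### 4.2 The spins of the clusters

Fix $\omega$ and expand functions in the Fourier basis of the cluster spins. Write $\hat g(\mathcal A)$ for the coefficient of a set $\mathcal A$ of clusters, and $\|\mathcal A\|$ for the number of vertices they contain. Reversing spins one at a time shows that, for distinct clusters,

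$$|\nabla_C\nabla_{C'}F|\le|C||C'|\max_{x\ne y,\,\sigma}|\nabla_x\nabla_yF(\sigma)|. \tag{6}$$

**Proof of Lemma 4** We have $\mathcal E(f)=\mathbf E\sum_{\mathcal A}\|\mathcal A\|\hat f(\mathcal A)^2$. As $F$ is even, $\hat F(\mathcal A)=0$ when $\mathcal A$ is a single cluster. Summing over unordered pairs of clusters, and using (6) and $4kl\le(k+l)^2$,

$$\sum_{\mathcal A\ne\emptyset}\frac{\hat F(\mathcal A)^2}{\|\mathcal A\|}\le\sum_{\{C,C'\}}\frac{\mathbf E((\nabla_C\nabla_{C'}F)^2\mid\omega)}{|C|+|C'|}\le\frac1{S^2}\sum_{\{C,C'\}}\frac{|C|^2|C'|^2}{|C|+|C'|}\le\frac n{4S^2}\sum_C|C|^2 .$$

The right side has mean $1/(4\chi)$. Apply Cauchy-Schwarz to $\mathbf E\sum_{\mathcal A\ne\emptyset}\hat f(\mathcal A)\hat F(\mathcal A)$. □

### 4.3 Growing one cluster

Fix a vertex $v$ and condition on $\sigma_v=1$. This does not change the joint law of $C_v$ and any even functions of $\sigma$. We maintain a set $K_t$ and residual couplings $\beta_e(t)$, starting from $K_0=\{v\}$ and $\beta_e(0)=\beta_e$.

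**Exploration.** Take the first edge $e=yz$, in a fixed order, with $y\in K_t$, $z\notin K_t$ and $\beta_e(t)>0$. Decrease $\beta_e(t)$ at unit speed. Meanwhile let a clock ring at rate $1+\sigma_z$, and if it rings add $z$ to $K_t$. Stop at the time $T\le\sum\beta_e$ when there is no such edge. □

An examined edge rings with probability $p_e$ if $\sigma_z=1$, and never if $\sigma_z=-1$. So we may identify $K_T$ with $C_v$.

Let $R_t$ count the rings and let $\mathcal F_t$ be the history of the exploration, which does not include $\sigma$. The likelihood of a history is

$$\exp\Big(-\int_0^t(1+\sigma_{z(s)})\,ds\Big)\prod_{\text{rings}}(1+\sigma_z).$$

Hence, given $\mathcal F_t$, the law of $\sigma$ is the Ising measure with couplings $\beta_e(t)$, conditioned to equal $1$ on $K_t$. Write $\langle\cdot\rangle_t$ for its expectation. Outside $K_t$ this is a ferromagnet in a non-negative field, and at time $T$ the field is zero.

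Let $z$ be the vertex under examination, and let $\langle\cdot\rangle'_t$ be $\langle\cdot\rangle_t$ conditioned on $\sigma_z=1$. Put

$$r_t=1+\langle\sigma_z\rangle_t,\qquad \Delta_tg=\langle g\rangle'_t-\langle g\rangle_t=\mathbf{Cov}_t(g,\sigma_z)/r_t .$$

Integrands are always evaluated just before time $t$. Define

$$d\tilde R=dR-r_t\,dt,\qquad d\hat R=dR-(1+\sigma_z)\,dt .$$

Then $\tilde R$ is a martingale for $(\mathcal F_t)$, and $\hat R$ is a martingale for the larger filtration in which $\sigma$ is known from the start. Between rings $\langle g\rangle_t$ has derivative $-\mathbf{Cov}_t(g,\sigma_z)$, and at a ring it jumps by $\Delta_tg$. Therefore

$$d\langle g\rangle_t=\Delta_tg\;d\tilde R . \tag{7}$$

Given a bounded $(\mathcal F_t)$-predictable process $\xi_t$ and a vector $a_0\in\mathbb R^V$, define $a_t$ by the linear equation

$$\frac{da_t}{dt}=\theta_t\,\mathbf e_z,\qquad \theta_t=\xi_t+\Delta_t(a_t\cdot\sigma), \tag{8}$$

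where $\mathbf e_z$ is the unit vector at $z$. All these processes are bounded. Let $u_t=a_t\cdot\sigma-\langle a_t\cdot\sigma\rangle_t$. By (7) and (8),

$$du_t=\theta_t(\sigma_z-\langle\sigma_z\rangle_t)\,dt-(\theta_t-\xi_t)\,d\tilde R=\xi_t\,d\tilde R-\theta_t\,d\hat R . \tag{9}$$

Moreover $u_T=\sum_{x\notin K_T}a_T(x)\sigma_x$. Given $\mathcal F_T$, reversing all spins outside $K_T$ preserves the law of $\sigma$ and changes the sign of $u_T$.

**Lemma 6** *(i) Let $a_0=0$ and $\Xi=\int_0^T\xi\,d\tilde R$. For every even $f$,*

$$(\mathbf E f\Xi)^2\le\mathbf E(\nabla_{C_v}f)^2\cdot\mathbf E\int_0^T\theta^2\,dR .$$

*(ii) Let $\bar a_t,\bar\theta_t$ be the solution of (8) with $\xi=0$ and $a_0=(1,\dots,1)$. Then*

$$2\,\mathbf E\int_0^T\bar\theta^{\,3}\,dR=\kappa_v,\qquad\text{where}\quad\kappa_v=-\big\langle(M-\langle M\rangle_0)^3\big\rangle_0 .$$

**Proof** (i) By (9), $\Xi-u_T=\int\theta\,d\hat R$. This has mean zero given $\sigma$, so $\mathbf Ef\Xi=\mathbf Efu_T$.

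As $f$ is even, reversing the spins outside $K_T$ has the same effect on $f$ as reversing those inside. Hence $\mathbf Efu_T=\mathbf E(u_T\nabla_{K_T}f)$.

Finally, $\Xi$ is $\mathcal F_T$-measurable and $\mathbf E(u_T\mid\mathcal F_T)=0$. So

$$\mathbf Eu_T^2+\mathbf E\Xi^2=\mathbf E\Big(\int\theta\,d\hat R\Big)^2=\mathbf E\int\theta^2\,dR,$$

and Cauchy-Schwarz completes the proof.

(ii) Now (9) says that $u_t$ is a martingale in the larger filtration. It has finite variation and jumps $-\bar\theta$. Therefore

$$\mathbf Eu_T^3-\mathbf Eu_0^3=\mathbf E\int\big((u-\bar\theta)^3-u^3+3u^2\bar\theta\big)\,dR=\mathbf E\int(3u\bar\theta^{\,2}-\bar\theta^{\,3})\,dR .$$

Since $\langle(1+\sigma_z)u_t\rangle_t=r_t\bar\theta_t$,

$$\mathbf E\int u\bar\theta^{\,2}\,dR=\mathbf E\int(1+\sigma_z)u\bar\theta^{\,2}\,dt=\mathbf E\int r\bar\theta^{\,3}\,dt=\mathbf E\int\bar\theta^{\,3}\,dR .$$

Thus $\mathbf Eu_T^3-\mathbf Eu_0^3=2\,\mathbf E\int\bar\theta^{\,3}dR$. By symmetry $\mathbf Eu_T^3=0$, and $\mathbf Eu_0^3=-\kappa_v$. □

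### 4.4 The bound for one cluster

**Lemma 7** *If $F$ is even and $|\nabla_x\nabla_yF|\le1$ for all $x\ne y$, then $|\Delta_tF|\le\langle M\rangle_t\,\Delta_tM$.*

**Proof** Adding an edge to $\omega$ either leaves the clusters unchanged or merges two clusters $C,C'$. A merger changes $\tilde g$ by $\hat g(\{C,C'\})$. This is $2|C||C'|$ for $g=M^2$, and by (6) it is at most $|C||C'|$ in absolute value for $g=F$. So $\tilde g$ is increasing in $\omega$ for both of the functions $g=\frac12M^2\pm F$.

For even $g$, $\langle g\rangle_t$ is the mean of $\tilde g$ in a random cluster model. In this model $p_e=1$ on the edges which have rung, and $p_e=1-e^{-2\beta_e(t)}$ elsewhere. We obtain $\langle g\rangle'_t$ by raising $p_e$ to $1$ on the current edge. Monotonicity gives $|\Delta_tF|\le\frac12\Delta_t(M^2)$.

The GHS inequality gives $\mathbf{Cov}_t(M^2,\sigma_z)\le2\langle M\rangle_t\mathbf{Cov}_t(M,\sigma_z)$, and the lemma follows. □

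**Lemma 8** *For every graph with non-negative couplings there are numbers $\gamma_v\ge0$ such that*

$$\sum_v\gamma_v\le\Big(\mathbf E\sum_C|C|^4\Big)^{2/3}\Big(3\,\mathbf E\sum_C|C|^8\Big)^{1/3}$$

*and, for all even $f$ and all $F$ as in Lemma 7,*

$$\mathbf{Cov}\big(\mathbf E(f\mid C_v),\mathbf E(F\mid C_v)\big)^2\le\gamma_v\,\mathbf E(\nabla_{C_v}f)^2 .$$

**Proof** Solve (8) with $a_0=0$ and $\xi_t=\Delta_tF$. By (7), $\Xi=\mathbf E(F\mid C_v)-\langle F\rangle$. So the covariance is $\mathbf Ef\Xi$, and by Lemma 6(i) it suffices to bound $\mathbf E\int\theta^2dR$.

Fix a path of the exploration and put $Y=\sup_t\langle M\rangle_t$. For either choice of sign, the vector $b_t=Y(\bar a_t-\bar a_0)\pm a_t$ satisfies $b_0=0$ and

$$\frac{db_t}{dt}=(Y\bar\theta_t\pm\theta_t)\,\mathbf e_z=\Big(Y\Delta_tM\pm\xi_t+\sum_xb_t(x)\,\Delta_t\sigma_x\Big)\mathbf e_z .$$

The coefficients $\Delta_t\sigma_x$ are non-negative by Griffiths, and $Y\Delta_tM\pm\xi_t\ge0$ by Lemma 7. Hence $b_t$ and its derivative are non-negative. This says that

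$$|\theta_t|\le Y\bar\theta_t .$$

There are fewer than $|C_v|$ rings. Hölder's inequality and Lemma 6(ii) therefore give

$$\mathbf E\int\theta^2dR\le\mathbf E\Big[Y^2|C_v|^{1/3}\Big(\int\bar\theta^{\,3}dR\Big)^{2/3}\Big]\le\big(\mathbf E\,Y^6|C_v|\big)^{1/3}(\kappa_v/2)^{2/3}.$$

The martingale $\langle M\rangle_t$ has final value $|C_v|$. By the inequalities of Hölder and Doob, $\mathbf E\,Y^6|C_v|\le(7/6)^6\,\mathbf E|C_v|^7$. So we may take

$$\gamma_v=(\kappa_v/2)^{2/3}\big(3\,\mathbf E|C_v|^7\big)^{1/3}.$$

We now sum over $v$, dropping the conditioning on $\sigma_v$. We have $\sum_v\mathbf E|C_v|^7=\mathbf E\sum_C|C|^8$. Also

$$\kappa_v=3\langle\sigma_vM\rangle\langle M^2\rangle-\langle\sigma_vM^3\rangle-2\langle\sigma_vM\rangle^3 .$$

So by (1) and Jensen's inequality,

$$\sum_v\kappa_v\le3\langle M^2\rangle^2-\langle M^4\rangle\le2\,\mathbf E\sum_C|C|^4 .$$

One more application of Hölder's inequality finishes the proof. □

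### 4.5 Summing over the clusters

**Proof of Lemma 5** Give each vertex an independent exponential clock of rate $1$. These clocks act as a ghost field, as in [1]. Let $\Pi_s$ be the collection of clusters which contain a vertex whose clock has rung by time $s$, and let $U_s$ be the set of remaining vertices.

The probability that no clock in a set $U$ has rung does not depend on the configuration inside $U$. So, given the history of $\Pi$ up to time $s$, the configuration on $U_s$ follows the model on $G[U_s]$. Thus $\Pi_s$ is a Markov jump process in which each $v\in U_s$ adds its cluster at rate $1$.

Let $f_s$ and $F_s$ be the averages of $f$ and $F$ over the spins of the clusters in $\Pi_s$. They are even functions of the spins on $U_s$, and $SF_s$ satisfies the hypothesis of Lemma 7. The martingales $\mathbf E(f\mid\Pi_s)$ and $\mathbf E(F\mid\Pi_s)$ are constant between jumps, and they converge to $\tilde f$ and $\tilde F$. Summing the products of their jumps gives

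$$\mathbf{Cov}(\tilde f,\tilde F)=\int_0^\infty\mathbf E\sum_{v\in U_s}\mathbf{Cov}\big(\mathbf E(f_s\mid C_v),\mathbf E(F_s\mid C_v)\big)\,ds,$$

where the inner covariance and expectations are taken in $G[U_s]$.

Apply Lemma 8 in $G[U_s]$. By Jensen's inequality, $\mathbf E\sum_{v\in U_s}(\nabla_{C_v}f_s)^2\le\mathcal E(f)$. A cluster $C$ lies in $U_s$ with probability $e^{-s|C|}$. So, by Cauchy-Schwarz and Hölder,

$$|\mathbf{Cov}(\tilde f,\tilde F)|\le\frac{\mathcal E(f)^{1/2}}{S}\int_0^\infty W(s)^{1/2}\,ds, \tag{10}$$

where

$$W(s)=Z_4(s)^{2/3}\,(3Z_8(s))^{1/3},\qquad Z_j(s)=\mathbf E\sum_C|C|^je^{-s|C|}.$$

We bound $W$ in two ways. First, $\sum_C|C|^{2k}\le\mathbf E(M^{2k}\mid\omega)$. Newman's inequality gives $Z_4\le3S^2$ and $Z_8\le105S^4$, and hence

$$W(s)\le16S^{8/3}.$$

Second, $x^je^{-sx}\le(j/es)^j$ for $x\ge0$. With (1) this gives $Z_4\le(2/es)^2S$ and $Z_8\le(6/es)^6S$, and hence

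$$W(s)\le9S\,s^{-10/3}.$$

Use the first bound for $s\le S^{-1/2}$ and the second for larger $s$. The integral in (10) is at most $4S^{5/6}+\frac92S^{5/6}\le9S^{5/6}$. □

This completes the proof of Theorem 1.

## 5 Grids and Tori

To prove Theorem 2 we need upper bounds on $\chi$. For the statements about $\tau(M^2)$ we also need $\mathbf{Var}(M^2)=\Omega(S^2)$, since

$$\tau(M^2)=\mathcal V(M^2/2S)\cdot\frac{4S^2}{\mathbf{Var}(M^2)}. \tag{11}$$

The same variance bound, inserted in (5), gives the claim about single-spin processes made after Theorem 2.

### 5.1 Tori

We first compare the torus with $\mathbb Z^d$. The proof uses the four-copy change of variables of Ellis and Monroe [9]. Related comparisons of the torus with $\mathbb Z^d$ are made in [16].

**Lemma 9** *Let $G'$ be a two-fold cover of $G$, both having coupling $\beta$ and external field $h\ge0$. The magnetization at a vertex of $G'$ is at least that at its image in $G$.*

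**Proof** Let $\sigma_x,\sigma'_x$ be the spins of $G'$ above $x$. Let $\rho,\rho'$ be two further independent samples on $G$. At each $x$ define

$$2A=\sigma+\sigma'+\rho+\rho',\qquad 2B=\sigma+\sigma'-\rho-\rho',$$
$$2\Gamma=\sigma-\sigma'+\rho-\rho',\qquad 2\Lambda=-\sigma+\sigma'+\rho-\rho' .$$

The field contributes $2hA_x$ to the total exponent. An edge $xy$ contributes $\beta$ times

$$A_xA_y+B_xB_y+\Gamma_x\Gamma_y+\Lambda_x\Lambda_y\qquad\text{or}\qquad A_xA_y+B_xB_y+\Gamma_x\Lambda_y+\Lambda_x\Gamma_y,$$

according as its two lifts are parallel or crossed. So the exponent is a polynomial with non-negative coefficients.

Consider the mean of $A^iB^j\Gamma^k\Lambda^l$ for four uniform spins. By symmetry it vanishes unless $i,j,k,l$ have the same parity. It is then non-negative, because $AB=\Gamma\Lambda$. Expanding the exponential shows that $B_x$ has non-negative mean. Since $\sigma_x$ and $\sigma'_x$ have the same mean, the lemma follows. □

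Let $m_c(h)$ be the magnetization on $\mathbb Z^d$ at $\beta_c$ in a field $h>0$. Aizenman and Fernández [2] proved that, as $h\to0$,

$$m_c(h)=O(h^{1/3})\quad(d\ge5),\qquad m_c(h)=O(h^{1/3}|\log h|^c)\quad(d=4).$$

Doubling one side of a torus gives a two-fold cover. Double all the sides repeatedly, and use Griffiths to compare with large boxes with plus boundary. Lemma 9 then shows that the torus in a field $h$ has $\langle M\rangle_h\le n\,m_c(h)$ for all $\beta\le\beta_c$.

On the other hand, Newman's inequality gives

$$\langle M\rangle_h=\frac{\langle M\sinh hM\rangle}{\langle\cosh hM\rangle}\ge hS\,e^{-h^2S/2}.$$

Take $h=S^{-1/2}$, and note that $n\le S\le n^2$. We obtain

$$(\chi^2/n)^{1/3}=\frac{S^{2/3}}n=\begin{cases}O(1)&d\ge5,\\ O((\log L)^c)&d=4.\end{cases} \tag{12}$$

Theorem 1 now gives the bounds on $\mathcal V(F)$ in Theorem 2(i). By (11), the next lemma gives the bound on $\tau(M^2)$.

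**Lemma 10** *On tori with $d\ge5$ and $\beta\le\beta_c$, $\mathbf{Var}(M^2)=\Omega(S^2)$.*

**Proof** Let $m$ be the magnetization per vertex of the torus in a field $h>0$, and let $m'=\partial m/\partial h$. The differential inequality of Aizenman, Barsky and Fernández [1] states that

$$m\le hm'+m^3+\beta m^2\,\partial m/\partial\beta .$$

The GHS inequality gives $\partial m/\partial\beta\le2d\,mm'$. Hence

$$1=O\big(hm'/m+m^2+m^2m'\big). \tag{13}$$

Suppose that $\mathbf{Var}(M^2)/S^2\to0$ along some sequence of values of $L$ and $\beta\le\beta_c$. For fixed $L$ this ratio is positive and continuous in $\beta\in[0,\beta_c]$, so $L\to\infty$.

Now $M/\sqrt S$ converges in law to a uniform sign. By Newman's inequality its moment generating function converges too, with all derivatives. Taking $h=\lambda S^{-1/2}$ with $\lambda>0$ fixed, we find

$$m\sim\frac{\sqrt S}n\tanh\lambda,\qquad m'\sim\frac Sn\operatorname{sech}^2\lambda .$$

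By (12), $S^2/n^3$ is bounded and $m\to0$. In the limit, (13) becomes

$$1=O\big(\lambda\operatorname{sech}^2\lambda/\tanh\lambda+\operatorname{sech}^2\lambda\big),$$

with a constant independent of $\lambda$. This is false for large $\lambda$. □

### 5.2 Grids

For $d\ge3$, the infrared bound [13] implies that the free state on $\mathbb Z^d$ at $\beta_c$ satisfies $\langle\sigma_x\sigma_y\rangle=O((1+|x-y|)^{2-d})$; see [7]. By Griffiths the same bound holds on the grid for $\beta\le\beta_c$. Thus

$$\chi=O(L^2),\qquad \chi^2/n=O(L^{4-d}),$$

and Theorem 1 gives the bounds on $\mathcal V(F)$ in Theorem 2(ii). Write $S_L$ for the value of $S$ on the grid of side $L$.

**Lemma 11** *On the grid of side $2L$, $\ \mathbf{Var}(M^2)\ge2^{-d-1}S_{2L}\,(4^dS_L-S_{2L})$.*

**Proof** Put the origin at the centre of the grid. For $I\subseteq\{1,\dots,d\}$ let

$$M_I=\sum_x\sigma_x\prod_{i\in I}\operatorname{sgn}x_i .$$

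If $I\ne\emptyset$ then $\langle MM_I\rangle=0$ by reflection. By Griffiths, both $\mathbf{Var}(MM_I)$ and $|\mathbf{Cov}(M^2,M_I^2)|$ are at most $\mathbf{Var}(M^2)$. Hence

$$S_{2L}\langle M_I^2\rangle=\mathbf{Var}(MM_I)-\mathbf{Cov}(M^2,M_I^2)\le2\,\mathbf{Var}(M^2).$$

The sum $\sum_IM_I^2$ equals $2^d$ times the sum of the squared magnetizations of the $2^d$ orthants. By Griffiths its mean is at least $4^dS_L$. The term $I=\emptyset$ contributes $S_{2L}$ to this mean. Summing the displayed inequality over $I\ne\emptyset$ proves the lemma. □

Call the side $2L$ *good* if $S_{2L}\le2^{d+5/2}S_L$. As $d\ge3$, a good side has $4^dS_L\ge\sqrt2\,S_{2L}$. Lemma 11 then gives $\mathbf{Var}(M^2)=\Omega(S^2)$, and (11) applies.

By Griffiths, $S_{2L}\ge2^dS_L$ for every $L$. If $j$ of the sides $2,4,\dots,2^k$ are not good, then

$$2^{dk+5j/2}\le S_{2^k}=O(2^{(d+2)k}),$$

and so $j\le4k/5+O(1)$. This establishes Theorem 2.

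## 6 The Complete Graph

At $\beta=1/n$, the variable $M/n^{3/4}$ converges in law to the density proportional to $e^{-x^4/12}$ [10]. By Newman's inequality and the Paley-Zygmund inequality, $S=O(n^{3/2})$ and all moments converge. Thus

$$S=\Theta(n^{3/2}),\qquad \mathbf{Var}(M^2)=\Theta(n^3).$$

By Griffiths, $\chi=O(\sqrt n)$ for all $\beta\le1/n$. The upper bounds in Theorem 3 now follow from Theorem 1 and (11). The single-spin lower bound follows from (5).

For the other two lower bounds, let $\beta=1/n$ and let $M'$ be the magnetization outside $C_v$. Given $|C_v|=k$, the rest of the graph is $K_{n-k}$ with coupling $1/n$. Bounding its correlations by the sum over walks [12] shows that its susceptibility is at most $n/k$. Together with Griffiths, this gives

$$\mathbf E(M'^2\mid C_v)\le\min\{S,\;n^2/|C_v|\}. \tag{14}$$

**The Wolff process.** We have $|\nabla_{C_v}M^2|=2|C_v||M'|$. So (14) gives $\mathcal E(M^2)\le4n^2S$. By (4) with $N=n/\chi$,

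$$\tau(M^2)\ge\frac{\mathbf{Var}(M^2)}{4n^3}=\Omega(1).$$

**The Swendsen-Wang process.** The mechanism here is the one found in [17]. Put $k_0=\lceil n^2/S\rceil=\Theta(\sqrt n)$. By (14), the Dirichlet form of $M^2$ is

$$\mathbf E\,\mathbf{Var}(M^2\mid\omega)=2\,\mathbf E\sum_{C\ne C'}|C|^2|C'|^2=2n\,\mathbf E\big(|C_v|M'^2\big)\le2nS\,\mathbf E\min\{|C_v|,k_0\},$$

where the sum is over ordered pairs.

Given $\sigma$, the size $|C_v|$ is dominated by the total progeny of a Poisson branching process with mean $1+|M|/n$. This progeny is infinite with probability at most $2|M|/n$, and it equals $j$ with probability $O(j^{-3/2})$. Averaging over $\sigma$,

$$\mathbf{Pr}(|C_v|\ge k)=O(k^{-1/2}+n^{-1/4}).$$

Hence $\mathbf E\min\{|C_v|,k_0\}=O(n^{1/4})$, and the Dirichlet form is $O(n^{11/4})$. Now (4) with $N=1$ gives $\tau(M^2)=\Omega(n^{1/4})$. This establishes Theorem 3.
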